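# Superlinear convergence of Broyden's method under an optimal Kantorovich-type condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Broyden's method with unit steps for a system $F(x)=0$ in $\mathbb R^N$, started from $x_0$ with the exact Jacobian $A_0=F'(x_0)$. Let $h$ be the length of the first step times a Lipschitz constant of $A_0^{-1}F'$, in Euclidean norms, on the ball about $x_0$ whose radius is twice that length. We prove that if $h\le 3/8$, then a root exists, the iteration is well defined, and it terminates at the root or converges to it superlinearly. For every bound larger than $3/8$ we construct a smooth system, in a sufficiently high dimension, on which the method produces a singular matrix. Thus $3/8$ is the best constant that is independent of $N$. For an inexact $A_0$ and sufficiently small $h$, the best bound on $\|I-A_0^{-1}F'(x_0)\|$ that is independent of $N$ is shown to be the strict bound $1/2$.

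*Keywords:* Broyden, nonlinear algebraic equations, quasi-Newton, Kantorovich theorem, products of projections.

## 1. Introduction

The Newton–Kantorovich theorem decides, from data near the starting point, that a system $F(x)=0$ has a root and that Newton's method finds it. Its hypothesis is $h\le 1/2$, where
$$h=L\,\|A_0^{-1}F(x_0)\|,$$
$A_0=F'(x_0)$, and $L$ is a Lipschitz constant of $A_0^{-1}F'$ near $x_0$; see [1]. The constant $1/2$ is optimal. This paper determines the corresponding constant for Broyden's method [2]:
$$s_n=-A_n^{-1}F(x_n),\qquad x_{n+1}=x_n+s_n,\qquad A_{n+1}=A_n+\frac{F(x_{n+1})s_n^T}{\|s_n\|^2}.$$

Put $\delta=\|I-A_0^{-1}F'(x_0)\|$. Dennis [3] gave a Kantorovich-type theorem for this method. In our notation, his conditions amount to $\delta<1/3$ and $h\le(1-3\delta)^2/8$. Lui and Nataj [4] obtained superlinear convergence from verifiable hypotheses containing a single constant; these hypotheses force $h<0.014$ and $\delta<0.035$. A related inverse-free scheme is treated in [5] under other continuity conditions. Local results, which assume that a root is given, can be found in [6–9]. For $\delta=0$, the best earlier sufficient condition known to us is $h\le1/8$, and we know of no earlier failure with $h\le 1/2$.

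Our main result, Theorem 3.1, is that $h\le3/8$ suffices when $\delta=0$. Theorem 4.1 shows that no larger constant works in all dimensions. In particular, the Newton–Kantorovich theorem is false for Broyden's method. Theorem 2.3 allows any $\delta<1/2$, provided $h$ is below an explicit bound depending only on $\delta$. By Theorem 4.1, $\delta=1/2$ cannot be allowed for any $h>0$.

The classical proofs show that every step is a contraction. Our estimates allow individual steps to increase the error, and show that this can happen only rarely. The expression of the update through a projection and the Frobenius norm argument for superlinear convergence come from [6,7]. Bounding a product of error ratios by a matrix potential is an idea used in [9,10]. The main new ingredients are an inequality for products of projections (Lemma 1.3) and a comparison of the iterates with a polygonal path to the root.

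Section 2 gives a convergence criterion and applies it to an inexact initial Jacobian. Section 3 proves the main theorem, and Section 4 proves its optimality. Section 5 lists some open problems.

Throughout, $\|\cdot\|$ is the Euclidean vector or matrix norm, $\|\cdot\|_F$ is the Frobenius norm, and $B_r(x)$ is the open ball of radius $r$ about $x$. Superlinear means q-superlinear. The first lemma consists of the standard error bounds for Taylor expansion and linear interpolation.

**Lemma 1.1.** *Let $G'$ be 1-Lipschitz on a convex set containing $x,x',x''$. Then*
$$\|G(x)-G(x')-G'(x')(x-x')\|\le\tfrac12\|x-x'\|^2 .$$
*If $x=(1+q)x'-qx''$ with $q\in\mathbb R$, then*
$$\|G(x)-(1+q)G(x')+qG(x'')\|\le\tfrac12\|x-x'\|\,\|x-x''\| .$$

Let $w_0,w_1,\dots$ be unit vectors, and let $\theta_i$ be the angle between $w_{i-1}$ and $w_i$. Define
$$Q_i=I-w_iw_i^T,\qquad \Pi_{j,n}=Q_jQ_{j+1}\cdots Q_{n-1},$$
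with $\Pi_{j,n}=I$ for $j\ge n$. For a unit vector $x$, put $\omega_i=w_i^T\Pi_{i+1,n}x$. Telescoping gives
$$x-\Pi_{j,n}x=\sum_{j\le i<n}\omega_iw_i,\qquad 1-\|\Pi_{j,n}x\|^2=\sum_{j\le i<n}\omega_i^2. \tag{1.1}$$
Define
$$\chi_{j,n}(x)=\min\{1,\ \tfrac32-\|\Pi_{j,n}x-\tfrac12x\|\},\qquad \varphi(\chi)=\frac{(1-\chi)^2(2-\chi)}{\chi}.$$
By (1.1), $\|\Pi_{j,n}x\|=1$ forces $\Pi_{j,n}x=x$, so $\chi_{j,n}(x)>0$. The triangle inequality gives
$$1-\|\Pi_{j,n}x\|^2\le\chi(2-\chi),\qquad \chi=\chi_{j,n}(x). \tag{1.2}$$
The function $\varphi$ is convex and decreasing on $(0,1]$.

**Lemma 1.2.** *We have $\|\Pi_{j,j+2}-\frac12I\|\le1/\sqrt2$. If $\Theta=\sum_{j<i<n}\sin\theta_i\le0.6$, then $\|\Pi_{j,n}-\frac12I\|\le\frac12+0.52\,\Theta$.*

**Proof.** Assume $j<n$. By (1.1) and the parallelogram law,
$$\|2\Pi_{j,n}x-x\|^2=1+4\sum_{j\le i<k<n}\omega_i\omega_k\,w_i^Tw_k .$$
Put $c=|\omega_{n-1}|$ and $s=\sqrt{1-c^2}$. For $i<n-1$, the vector $\Pi_{i+1,n}x$ is orthogonal to $w_{i+1}$ and has norm at most $s$. Hence $|\omega_i|\le s\sin\theta_{i+1}$.

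For two factors, the right-hand side is at most $1+4cs\sin\theta_{j+1}|\cos\theta_{j+1}|\le2$. In general it is at most
$$1+4cs\Theta+2s^2\Theta^2\le1+\Theta^2+\Theta\sqrt{4+\Theta^2}\le(1+1.04\,\Theta)^2. \qquad\square$$

**Lemma 1.3.** *For $j\ge0$ and $n\ge2$,*
$$\sum_{k=0}^n\varphi\big(\chi_{j,k}(w_k)\big)\le n-\tfrac74 .$$

**Proof.** The terms with $k\le j+1$ vanish, so it is enough to treat $j=0$. Put $v_k=\Pi_{0,k}w_k$ and $\chi=\chi_{0,k}(w_k)$. If $\chi<1$, then $v_k^T(v_k-w_k)=(1-\chi)(2-\chi)$. By (1.1), (1.2) and the Cauchy–Schwarz inequality,
$$\varphi(\chi)\le\sum_{i<k}(v_k^Tw_i)^2 .$$
This is trivially true if $\chi=1$.

Since $v_kv_k^T=\Pi_{0,k}\Pi_{0,k}^T-\Pi_{0,k+1}\Pi_{0,k+1}^T$, we have
$$\sum_{k>i}(v_k^Tw_i)^2\le\|\Pi_{0,i+1}^Tw_i\|^2 .$$
The right-hand side is $0$ for $i=0$, is $\sin^2\theta_1\cos^2\theta_1\le1/4$ for $i=1$, and is always at most $1$. Sum over $i<n$. $\square$

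For a fixed $a>0$, let $\psi(M)=\sum_i(\sigma_i^2-a^2)_+$, where the $\sigma_i$ are the singular values of $M$.

**Lemma 1.4.** *If $\|w\|=1$ and $Q=I-ww^T$, then*
$$\psi(MQ)+(\|Mw\|^2-a^2)_+\le\psi(M)\le\psi(MQ)+\|Mw\|^2 .$$

**Proof.** The number $\psi(M)$ is the maximum of $\|MP\|_F^2-a^2\operatorname{rank}P$ over orthogonal projections $P$. For $MQ$, a maximizer can be chosen with $Pw=0$. Testing $M$ with $P$ and with $P+ww^T$ gives the first inequality. The second follows from $\psi(M)=\psi(M^T)$ and $\|PM\|_F^2=\|PMQ\|_F^2+\|PMw\|^2$. $\square$

## 2. A convergence criterion

Replacing $F$ by $G(x)=LA_0^{-1}F(x_0+x/L)$ only translates and scales the Broyden iterates. We therefore work in the following normalized setting.

The function $G$ is $C^1$ on a closed ball $\mathcal B$ centred at $x_0=0$, its derivative is 1-Lipschitz, and $\|I-G'(0)\|\le\delta$. The Broyden matrices, now written $B_n$, start from $B_0=I$. Given a zero $x^*\in\mathcal B$, put
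$$g_n=G(x_n),\qquad E_n=\|x_n-x^*\|,\qquad w_n=s_n/\|s_n\|,$$
$$J=G'(x^*),\qquad K=I-J,\qquad M_n=B_n-I+\tfrac12K .$$
The iteration stops when $g_n=0$, so in the proofs we assume that this has not happened.

Fix $0\le\epsilon\le1/32$, and set $\tau=\frac12-\epsilon$ and $a=\tau/2$. A **path** is a sequence $z_0=0,\ z_1=x_1,\ z_2,\dots$ in $\mathcal B$ that converges to $x^*$ and whose steps $\ell_j=\|z_{j+1}-z_j\|$ satisfy
$$\delta+\sum_{j\ge0}\ell_j\le\tau,\qquad \sum_{j\ge1}\ell_j\le\tfrac18 .$$
Let $R_j$ and $J_j$ be the means of $G'$ over $[z_j,z_{j+1}]$ and $[x_j,x_{j+1}]$, and let $R_{-1}=I$. Define
$$K_j=R_{j-1}-R_j,\qquad d_j=(J_j-R_j)w_j,\qquad b_j=\|x_j-z_j\| .$$
Put $\kappa_0=\delta+\ell_0/2$ and $\kappa_j=(\ell_{j-1}+\ell_j)/2$ for $j\ge2$. Choose $\kappa_1$ so that $\sum_j\kappa_j=\tau$. The Lipschitz condition gives
$$\|K_j\|\le\kappa_j,\qquad \sum_jK_j=K,\qquad d_0=0,\qquad \|d_j\|\le\tfrac12(b_j+b_{j+1}).$$

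The update can be written $B_{n+1}=B_nQ_n+J_nw_nw_n^T$. By induction, as long as the iterates lie in $\mathcal B$,
$$M_n=\sum_{j\ge0}K_j\big(\Pi_{j,n}-\tfrac12I\big)+\sum_{i<n}d_iw_i^T\Pi_{i+1,n}. \tag{2.1}$$
In particular, $\|M_1\|\le a$, $M_{n+1}Q_n=M_nQ_n$, and $\|M_{n+1}w_n\|\le a+\|d_n\|$. Also, $M_n$ agrees with $M_1$ on the orthogonal complement of $w_1,\dots,w_{n-1}$. With Lemma 1.4, these facts give, for $n\ge1$,
$$\psi(M_{n+1})\le\psi(M_nQ_n)+(a+\|d_n\|)^2,\qquad \psi(M_n)\le(n-1)(\|M_n\|^2-a^2)_+ . \tag{2.2}$$
Finally, for a unit vector $x$,
$$\|B_nx\|\ge1-a-\|M_nx\|. \tag{2.3}$$

**Lemma 2.1.** *Suppose $B_n(\xi'-\xi)=-J\xi-\varrho$ and $\|M_n(\xi'-\xi)\|\le o\,\|\xi'-\xi\|$. If $y\ge2a^2+2o^2$, then*
$$\|\xi'\|\le a\|\xi'+\xi\|+o\|\xi'-\xi\|+\|\varrho\|\le\sqrt{y(\|\xi\|^2+\|\xi'\|^2)}+\|\varrho\|. \tag{2.4}$$
*If also $y<1$, then*
$$\|\xi'\|\le\frac{\|\varrho\|}{1-y}+\left(\frac{y\|\xi\|^2}{1-y}+\frac{y\|\varrho\|^2}{(1-y)^2}\right)^{1/2}. \tag{2.5}$$

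**Proof.** The equation is equivalent to $\xi'=\frac12K(\xi'+\xi)-M_n(\xi'-\xi)-\varrho$. The Cauchy–Schwarz inequality and the parallelogram law give (2.4). Solving the resulting quadratic inequality gives (2.5). $\square$

**Proposition 2.2.** *Let $\epsilon>0$ and $m\ge2$. Suppose $x_0,\dots,x_m$ are defined and lie in $\mathcal B$, and take a path with $z_j=x^*$ for $j\ge m$. Suppose that $\Lambda$, $0<\rho<1$ and $b\le0.045$ satisfy*

(a) $\Lambda\ge E_m\exp\big(5\psi(M_{m-1})+0.09(m-\frac{11}4)\big)$;

(b) $b\ge\max\{b_{m-1},E_m,\rho\Lambda\}$ *and* $\overline{B_b(x^*)}\subset\mathcal B$;

(c) $\log\rho\ge-0.1445-3.6\epsilon+4b$;

(d) $\displaystyle\Sigma:=\frac{15}{11}\sum_{j\le m}b_j^2+\frac{\rho^2\Lambda^2}{1-\rho^2}\le\min\{1.9\epsilon,\ 0.6\epsilon+0.002\}$.

*Then the iteration is well defined, $E_n\le\Lambda\rho^{n-m}$ for $n>m$, and the iterates terminate at $x^*$ or converge to it superlinearly.*

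**Proof.** Let $n\ge m$, and assume the error bound up to index $n$. For $m\le k\le n$ and a unit vector $x$, define
$$\chi_k(x)=\sum_j\frac{\kappa_j}{\tau}\,\chi_{j,k}(x).$$

**Claim 1.** *With $\chi=\chi_k(x)$,*
$$2(1-a-\|M_kx\|)\ge\max\Big\{0.05\chi,\ 0.7\chi-\frac{2-\chi}{150}\Big\}.$$

Put $W_i=\tau^{-1}\sum_{j\le i}\kappa_j$. Then $W_i\ge1-1/(8\tau)\ge11/15$ for $i\ge1$, and $W_i=1$ for $i\ge m$. The induction hypothesis therefore gives $\sum_{i<k}\|d_i\|^2/W_i\le\Sigma$. By (1.1), (1.2) and concavity,
$$\sum_{i<k}W_i\omega_i^2=\sum_j\frac{\kappa_j}{\tau}\big(1-\|\Pi_{j,k}x\|^2\big)\le\chi(2-\chi).$$
Hence (2.1) yields
$$a+\|M_kx\|\le\tau(2-\chi)+\sqrt{\Sigma\chi(2-\chi)} .$$
For every $t>0$, it follows that
$$2(1-a-\|M_kx\|)\ge(1-t)\chi-(2-\chi)(\Sigma/t-2\epsilon).$$
Take $t=0.95$ and $t=0.3$, and use (d). This proves Claim 1.

By (2.3), $B_n$ is invertible, so $x_{n+1}$ exists. We may assume $E_{n+1}>0$.

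**Claim 2.** *For $m\le k\le n$, put $o_k=\|M_kw_k\|$ and $y_k=2a^2+2o_k^2$. Then*
$$\log\frac{E_{k+1}}{E_k}\le\frac52y_k+\frac54E_k+0.09\,\varphi(\chi_k(w_k))-1.172 .$$

Omit the index $k$ from $o$ and $y$, and write $\chi=\chi_k(w_k)$, $\sigma=E_{k+1}/E_k$ and $\zeta=E_k/2$. Apply (2.4) with $\xi=x_k-x^*$ and $\xi'=x_{k+1}-x^*$. Lemma 1.1 gives $\|\varrho\|\le\zeta E_k$. With $\sigma_\pm=\|\xi'\pm\xi\|/E_k$, we obtain
$$\sigma-\zeta\le a\sigma_++o\sigma_-,\qquad y\ge\frac{\sigma^2}{1+\sigma^2}-\zeta. \tag{2.6}$$
On $(0,5/2]$, the function $\log\sigma-\frac52\sigma^2/(1+\sigma^2)$ attains its maximum at $(\sqrt5-1)/2$, where it is less than $-1.172$. This settles the case $\sigma\le5/2$.

Now let $\sigma>5/2$, and put $p=1/(1+\sigma)<2/7$. Since $y\ge25/29-\zeta$, we have
$$o>\frac7{12}\ge a\,\frac{\sigma+1}{\sigma-1}.$$
The identity $\sigma_+^2+\sigma_-^2=2(1+\sigma^2)$ implies $(\sigma-1)\sigma_++(\sigma+1)\sigma_-\le2(1+\sigma^2)$. Also $\sigma_-\le\sigma+1$. These inequalities give $a\sigma_++o\sigma_-\le a(\sigma-1)+o(\sigma+1)$. Thus (2.6) yields
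$$o\ge1-p-\zeta p-a(1-2p). \tag{2.7}$$

We draw two conclusions from (2.7). First, bound $2a^2+2o^2$ from below by its tangent plane at $(\frac14,\frac34-\frac p2)$. Since $a\le1/4$ and $(3-2p)(1-2p)>1$, this gives
$$y\ge\tfrac54-\tfrac32p+\tfrac12p^2-\zeta .$$
Second, $2(1-a-o)\le p(1+2\epsilon+E_k)\le1.1075p$. By Claim 1,
$$\chi\le\min\{23p,\ 1.57p+0.019\}. \tag{2.8}$$
In Section 2.1 we check that (2.8) implies
$$\log(1/p-1)+\tfrac{15}4p-\tfrac54p^2-1.953\le0.09\,\varphi(\chi). \tag{2.9}$$
Together with the lower bound on $y$, this proves Claim 2.

We now sum Claim 2 over $m\le k\le n$. Lemma 1.4 and (2.2) telescope to
$$\sum_{k=m}^n(o_k^2-a^2)\le\psi(M_{m-1})+\sum_{k=m-1}^{n-1}(a+\|d_k\|)^2 .$$
By convexity and Lemma 1.3, $\sum_{k=m}^n\varphi(\chi_k(w_k))\le n-\frac74$. All the numbers $E_k$ and $\|d_k\|$ that occur are at most $b$, and $5b(\tau+b)+\frac54b\le4b$. Therefore
$$\log\frac{E_{n+1}}{E_m}\le5\psi(M_{m-1})+0.09\big(n-\tfrac74\big)+(n-m+1)\big(\tfrac{15}4\tau^2-1.172+4b\big).$$
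Since $\frac{15}4\tau^2\le0.9375-3.6\epsilon$, conditions (a) and (c) give $E_{n+1}\le\Lambda\rho^{n+1-m}$. By (b), $x_{n+1}\in\mathcal B$. The induction is complete.

Superlinear convergence follows by the argument of [6,7]. For $C_n=B_n-J$,
$$\|C_{n+1}\|_F^2=\|C_n\|_F^2-\|C_nw_n\|^2+\|(J_n-J)w_n\|^2 .$$
The last terms are summable, so $C_nw_n\to0$. Moreover,
$$J(x_{n+1}-x^*)=-C_ns_n-\big(g_n-J(x_n-x^*)\big),\qquad \|J^{-1}\|\le2 .$$
Hence $E_{n+1}\le2\|C_nw_n\|(E_n+E_{n+1})+E_n^2$, and so $E_{n+1}/E_n\to0$. $\square$

Our first application concerns an inexact initial Jacobian.

**Theorem 2.3.** *Let $\Omega\subset\mathbb R^N$ be open, $F\in C^1(\Omega,\mathbb R^N)$, $x_0\in\Omega$, and let $A_0$ be invertible. For some $L,h>0$, suppose*
$$L\|A_0^{-1}F(x_0)\|\le h,\qquad \|I-A_0^{-1}F'(x_0)\|\le\delta<\tfrac12 .$$
*Suppose that $t>0$ satisfies $t=h+\delta t+t^2/2$, and that $u=t-h$ satisfies*
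$$u\le\tfrac1{15},\qquad \delta+t+6u^2\le\tfrac12 .$$
*Assume that $A_0^{-1}F'$ is $L$-Lipschitz on $\overline{B_{2t/L}(x_0)}\subset\Omega$. Then $F$ has a unique zero in this ball. Broyden's iteration is well defined, and it terminates at this zero or converges to it superlinearly.*

**Proof.** Normalize as above. The map $x-G(x)$ has Lipschitz constant at most $\delta+2t<1$ on $\mathcal B$, and it sends $\overline{B_t(0)}$ into $\overline{B_u(x_1)}\subset\overline{B_t(0)}$. Hence there is a unique zero $x^*$ in $\mathcal B$, and $E_1\le u$.

Take $\epsilon=6u^2$, $m=2$, and the path $0,x_1,x^*,x^*,\dots$. Since $\|M_1\|\le a$, the matrix $B_1$ is invertible and $\psi(M_1)=0$. Inequality (2.5), with $y=1/4$ and $\|\varrho\|\le u^2/2$, gives $E_2\le0.63u$.

Choose $\Lambda=0.59u$, $\rho=0.935$ and $b=0.63u$. Then $4b-3.6\epsilon\le0.0735$ and $\Sigma\le3u^2\le0.6\epsilon$. Proposition 2.2 applies. $\square$

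For each $\delta<1/2$, the numerical conditions of Theorem 2.3 hold when $h$ is small enough. They also hold throughout the ranges of $(\delta,h)$ in [3] and [4] quoted in the introduction.

### 2.1. Appendix

We prove (2.9) for $0<p<2/7$ and $0<\chi\le1$ satisfying (2.8). Its left-hand side is at most
$$X(p)=-\log p+2.75p-1.75p^2-1.953,$$
and $\varphi(\chi)=2/\chi-5+4\chi-\chi^2$.

If $p\le0.008$, then $\chi\le0.032$, and
$$X(p)\le\log(23/\chi)-1.89\le0.18/\chi-0.45\le0.09\,\varphi(\chi).$$
If $0.008\le p\le0.02$, then $\chi\le0.0504$, and $X(p)<3<0.09\,\varphi(\chi)$.

For $0.02\le p<2/7$, put $z=1.57p+0.019$. Then
$$0.09\,\varphi(z)-X(p)\ge f(p):=\frac{0.18}{z}+\log p-2.2p+1.5p^2+1.509,$$
and
$$(pf')'=\frac{0.2826\,(1.57p-0.019)}{z^3}-2.2+6p .$$
The first term on the right exceeds $2.2$ on $[0.02,0.2]$ and exceeds $1.1$ on $[0.2,2/7]$. Hence $f$ is a convex function of $\log p$. At $p=0.12$ we have $f>0.014$ and $-0.01<pf'<0$. The tangent line there shows that $f>0$ on the whole interval. Since $\varphi(\chi)\ge\varphi(z)$, (2.9) follows.

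## 3. Broyden's method with the exact initial Jacobian

We state the main theorem with a single constant $r$, as in [1,4]. Its hypotheses correspond to $h=3/8$.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^N$ be open, $F\in C^1(\Omega,\mathbb R^N)$, $x_0\in\Omega$, and let $A_0=F'(x_0)$ be invertible. For some $r>0$, assume that $\overline{B_r(x_0)}\subset\Omega$ and*
$$\|A_0^{-1}F(x_0)\|\le\frac r2,\qquad \|A_0^{-1}(F'(x)-F'(x'))\|\le\frac{3}{4r}\|x-x'\|\quad\text{for }x,x'\in\overline{B_r(x_0)}.$$
*Then $F$ has a unique zero $x^*$ in $\overline{B_r(x_0)}$. Broyden's iteration is well defined, remains in this ball, and satisfies $\|x_n-x^*\|\le(0.94)^nr$. Either it terminates at $x^*$ or it converges to $x^*$ superlinearly.*

**Proof.** Normalize with $L=3/(4r)$. Then $\mathcal B$ has radius $3/4$, $\delta=0$, and $h_1:=\|x_1\|\le3/8$. The map $\Phi(x)=x-G(x)$ satisfies
$$\|\Phi'(x)\|\le\|x\|,\qquad \|\Phi(x)-x_1\|\le\tfrac12\|x\|^2 .$$
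It therefore has a unique fixed point $x^*$ in $\mathcal B$, with $\|x^*\|\le1/2$ and $u:=E_1\le1/8$. Put
$$\nu=\frac{x^*-x_1}{u},\qquad \ell=h_1+u,\qquad \epsilon=\min\{\tfrac12-\ell,\tfrac1{32}\},\qquad \beta=\sqrt\epsilon .$$
Proposition 2.2 requires the squared deviations from a path to be small relative to $\epsilon$. We will show that a small $\epsilon$ forces the early iterates to stay close to the segment $[x_1,x^*]$.

Set $\gamma=\|g_1\|$, $\eta=\ell^2/2-u$, and
$$p=\|u\nu+g_1\|=\|\Phi(x^*)-\Phi(x_1)\| .$$
The Lipschitz condition gives
$$\gamma\le\tfrac12h_1^2\le\tfrac9{128},\qquad p\le\tfrac12u(h_1+\|x^*\|)\le\tfrac7{16}u .$$
Consequently,
$$u\le\gamma+p\le u+\eta-\tfrac12u(\ell-\|x^*\|)\le u+\eta. \tag{3.1}$$
If $\epsilon<1/32$, then $\ell=\tau$, and $h_1\le3/8$ gives
$$u\ge\tfrac18-\epsilon,\qquad \eta\le\tfrac12\epsilon(1+\epsilon). \tag{3.2}$$

The first update yields $s_1=-\lambda g_1$, where
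$$\lambda=(1-\gamma\cos\theta_1/h_1)^{-1}\in[\tfrac{16}{19},\tfrac{16}{13}] .$$
Thus $\|s_1\|\le9/104$. Let $\alpha$ be the angle between $s_1$ and $\nu$. Then $\sin\alpha\le p/u$ and $\gamma\cos\alpha\ge u-p$. Define
$$D=u\sin\alpha,\qquad u_2=u-\|s_1\|\cos\alpha,\qquad z_2=x^*-\max\{u_2,0\}\,\nu .$$
Here $D$ is the distance from $x^*$ to the line through $x_1$ and $x_2$.

**Claim 3.**

(i) $b_2\le0.22\beta$.

(ii) $D\le\beta/4+0.0046$. *If $\epsilon<1/32$, then also $D^2\le7\epsilon/72$.*

(iii) $uu_2\le0.0072$.

(iv) *If $\beta\le0.037$, then $\sin\theta_1\le17.2\beta$ and $u_2\le(\frac4{13}+25\epsilon)u$.*

To prove (i), first let $\epsilon<1/32$. Then $u>\|s_1\|$, so $b_2=\lambda H$, where $H=\gamma\sin\alpha$. From $u\le\sqrt{\gamma^2-H^2}+\sqrt{p^2-H^2}$ and (3.1),
$$H^2\le\frac{2\eta\gamma p}{\gamma+p}\le\frac{63}{2048}\,\epsilon(1+\epsilon).$$
This gives (i). Next let $\epsilon=1/32$, so that $0.22\beta>0.0388$. If $u_2\ge0$, then $b_2\le\frac9{104}\cdot\frac7{16}<0.038$. If $u_2<0$, then $x_2$ lies beyond the point of the line nearest to $x^*$. Therefore
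$$b_2^2\le\|u\nu+\tfrac{16}{13}g_1\|^2=\tfrac{16}{13}p^2-\tfrac3{13}u^2+\tfrac{48}{169}\gamma^2<(0.0385)^2 .$$

To prove (ii), note that if $\epsilon=1/32$, then $D\le\frac7{16}u\le\frac7{32}\ell^2<0.0481$, which suffices. Otherwise use $\gamma\ge\sqrt{u^2-D^2}-\sqrt{p^2-D^2}$. By (3.1) and the binomial series,
$$\eta\ge\frac{D^2}2\Big(\frac1p-\frac1u\Big)+\frac{D^4}8\Big(\frac1{p^3}-\frac1{u^3}\Big).$$
The function $u\mapsto u(\tau^2/2-u)$ is decreasing for $u\ge1/16$. Thus (3.2) gives
$$\tfrac9{14}D^2+87D^4\le u\eta\le\tfrac1{16}\epsilon(1-7\epsilon).$$
In particular, $D^2\le7\epsilon/72$. At $D=\beta/4+0.0046$, the leftmost expression exceeds the rightmost by at least
$$\beta\,(0.001478-0.02233\beta+0.777\beta^3)\ge0 .$$
This proves (ii).

To prove (iii), suppose first that $\cos\theta_1\ge0$. Then $\lambda\ge1$, so $u_2\le p\le7/128$. If $\cos\theta_1<0$, then
$$\|x^*\|\le\sqrt{h_1^2+\gamma^2}+p\le0.4363 .$$
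Hence $p\le0.406u$, $u\le\gamma/0.594\le0.1184$, and $u_2\le u-\frac{16}{19}(u-p)\le u/2$. Both cases give (iii).

To prove (iv), observe from (3.1) that
$$\ell-\frac{2\eta}u\le\|x^*\|\le\|x_1-g_1\|+p\le\ell+\eta-\frac{h_1\gamma}{h_1+\gamma}(1-\cos\theta_1).$$
Here $h_1\ge\frac38-\epsilon$ and $\gamma\ge\frac9{16}(\frac18-\epsilon)$, so $h_1\gamma/(h_1+\gamma)\ge0.0586$. It follows that $1-\cos\theta_1\le147\epsilon$, which bounds $\sin\theta_1$. It also gives $\gamma\cos\theta_1/h_1\ge\frac3{16}-29.1\epsilon$, and hence $\lambda\ge\frac{16}{13}-44.1\epsilon$. Finally, $u_2\le(1-\frac9{16}\lambda)u$. This completes the proof of Claim 3.

**Claim 4.** *We have $\|M_2\|\le a+0.0389+0.11\beta\le0.295$, and*
$$E_3\le\tfrac{10}7\iota+\big(\tfrac37D^2+\tfrac{30}{49}\iota^2\big)^{1/2},$$
*where $\iota=0.0036$. If $\beta\le0.037$, one may take $\iota=\frac1{416}+\frac\epsilon5$.*

Use the path $0,x_1,z_2,x^*,x^*,\dots$. Since $\kappa_0\le3/16$, (2.1) and Lemma 1.2 give
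$$\|M_2\|\le a+\tfrac3{16}\big(\tfrac1{\sqrt2}-\tfrac12\big)+\tfrac12b_2 .$$
The first assertion follows, and $B_2$ is invertible by (2.3).

Let $\tilde x=(1+q)x_2-qx_1$ be the point of the line through $x_1,x_2$ that is nearest to $x^*$. The secant equation $B_2s_1=g_2-g_1$ gives
$$B_2(x_3-\tilde x)=-(1+q)g_2+qg_1=-J(\tilde x-x^*)-\varrho .$$
By Lemma 1.1,
$$2\|\varrho\|\le\|\tilde x-x_1\|\,\|\tilde x-x_2\|+D^2 .$$
If $\|s_1\|\le u\cos\alpha$, the right-hand side equals $uu_2$. This is always the case when $\beta\le0.037$. Otherwise it is at most $\|s_1\|^2/4+D^2<0.005$. Thus $\|\varrho\|\le\iota$ by Claim 3. Apply (2.5) with $y=0.3$ to finish the proof of Claim 4.

We now distinguish three cases. In the first two, $m=3$ and the path is the one just used.

*Case 1: $\beta\ge0.037$.* Claims 3 and 4 and inequality (2.2) give
$$E_3\le\bar E:=0.164\beta+0.0086,\qquad \psi(M_2)\le0.0317 .$$
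Choose $\Lambda=1.2\bar E$, $\rho=0.935$ and $b=1.122\bar E<0.043$. Conditions (a) and (b) hold. Condition (c) holds because $4b-3.6\beta^2\le0.0763$ for every $\beta$. Also,
$$\Sigma\le0.066\epsilon+11.38\bar E^2\le0.373\epsilon+0.0322\beta+0.00085 .$$
The last expression is at most $0.6\epsilon+0.002$ for every $\beta$, and at most $1.9\epsilon$ for $\beta\ge0.037$. Proposition 2.2 applies.

*Case 2: $0.015\le\beta<0.037$.* Use $D^2\le7\epsilon/72$ and the smaller value of $\iota$. The bound on $E_3$ in Claim 4 is then increasing in $\beta$, while its ratio to $\beta$ is decreasing on this interval. Evaluating at the endpoints gives
$$E_3\le\bar E:=\min\{0.475\beta,\ 0.0117\}.$$
Moreover, $\psi(M_2)\le0.0234$. Choose $\Lambda=1.15\bar E$, $\rho=0.91$ and $b=0.0123$. Conditions (a)–(c) hold, and
$$\Sigma\le0.066\epsilon+7.74\bar E^2\le1.82\epsilon .$$
Since $1.9\epsilon\le0.6\epsilon+0.002$ here, Proposition 2.2 applies.

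*Case 3: $\beta<0.015$.* We compare the iterates with the secant method for $\phi(t)=(1-\tau)t+t^2/2$. Put $u_1=u$ and, for $n\ge2$,
$$u_{n+1}=\frac{u_nu_{n-1}}{1+2\epsilon+u_n+u_{n-1}},\qquad q_n=\frac{u_n-u_{n+1}}{u_{n-1}-u_n}.$$
Then $(1+q_n)\phi(u_n)=q_n\phi(u_{n-1})$. From (3.2), Claim 3(iv) and $\|s_1\|\le9/104$, we obtain
$$0.0382\le u_2\le0.0392,\qquad u_2/u_1\le0.314,\qquad 0.107\le u_3/u_2\le0.1075,$$
$$u_3\le0.00422,\qquad u_4\le0.00016,\qquad u_{n+1}/u_n\le\min\{0.0378,u_{n-1}\}\quad(n\ge3),$$
$$q_2\le0.409,\qquad q_3\le0.121,\qquad q_n\le0.04\quad(n\ge4).$$
Take the path $z_n=x^*-u_n\nu$ for $n\ge1$. Let $m\ge4$ be the largest integer with $2\beta\le u_{m-2}$. If $\beta=0$, put $m=\infty$.

**Claim 5.** *The iterates up to index $m$ are defined and lie in $\mathcal B$. They satisfy*
$$\|M_2\|\le a+1.8\beta,\qquad \|M_3\|\le a+6.6\beta,\qquad \|M_n\|\le a+\frac{0.22\beta}{u_{n-1}}\quad(4\le n<m),$$
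$$b_3\le0.28\beta,\qquad b_n\le0.288\beta\,(0.9)^{n-4}\quad(4\le n\le m).$$

We first estimate the residual of the path,
$$f_n=(1+q_n)G(z_n)-q_nG(z_{n-1}).$$
The function $k(t)=\Phi'(x^*-t\nu)\nu$ is 1-Lipschitz on $[0,u]$, and $\|k(u)\|\le h_1=\tau-u$. Extend it linearly to $[u,\tau]$ with $k(\tau)=0$, and put $T=-k'$. Then $\|T\|\le1$ almost everywhere. For $0\le t'\le u$,
$$G(x^*-t'\nu)=-\phi(t')\nu+\int_0^\tau\min\{t,t'\}\,(T(t)-\nu)\,dt .$$
Take $t'=u$ and form the inner product with $\nu$. We have $\|T-\nu\|^2\le2(1-\nu^TT)$ and $\gamma-\phi(u)\le h_1^2/2-\phi(u)=\eta$. Hence
$$\int_0^\tau\min\{t,u\}\,\|T(t)-\nu\|^2\,dt\le2\eta .$$

Now $f_n=\int_0^\tau c_n(T-\nu)\,dt$, where
$$c_n(t)=(1+q_n)\min\{t,u_n\}-q_n\min\{t,u_{n-1}\}.$$
This kernel satisfies $0\le c_n\le\min\{t,u\}$ and $\int_0^\tau c_n\,dt=u_{n+1}$. By the Cauchy–Schwarz inequality,
$$\|f_n\|^2\le2\eta\int_0^\tau\frac{c_n(t)^2}{\min\{t,u\}}\,dt\le2\eta\,u_{n+1}. \tag{3.3}$$
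For $n=2$, splitting the integral at $u_2$ and $u$ bounds it by
$$\frac{u_2^2}2+\frac{(u-u_2)(u_2^2+u_2u_3+u_3^2)}{3u_2}+\frac{u_3^2(\tau-u)}u<0.0021 .$$
Thus $\|f_2\|\le0.046\beta$.

Put $\xi_i=x_i-z_i$ and $\tilde\xi_n=(1+q_n)\xi_n-q_n\xi_{n-1}$. Write $g_i=G(z_i)+J\xi_i+r_i$, so that $\|r_i\|\le(u_i+b_i/2)b_i$. The secant equation gives
$$B_n(\xi_{n+1}-\tilde\xi_n)=-J\tilde\xi_n-\varrho_n,\qquad \varrho_n=f_n+(1+q_n)r_n-q_nr_{n-1}. \tag{3.4}$$

For $i\ge1$, the sine of the angle between $s_i$ and $\nu$ is at most
$$\alpha_i=\frac{b_i+b_{i+1}}{u_i-u_{i+1}} .$$
Hence $\sin\theta_i\le\alpha_{i-1}+\alpha_i$ for $i\ge2$. Provided $\sum_{1\le i<n}\sin\theta_i\le0.6$, Lemma 1.2, Claim 3(iv) and (2.1) give
$$\|M_n\|\le a+1.68\beta+0.26\sum_{i=2}^{n-1}\sin\theta_i+\sum_{i<n}\|d_i\|. \tag{3.5}$$

We proceed by induction on $n$. At each step, the bound on $M_n$ makes $B_n$ invertible, and we then apply (2.5) to (3.4).

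For $n=2$, the angle sum is at most $17.2\beta$, and (3.5) gives $\|M_2\|\le a+1.8\beta$. We may take $y=0.279$. Since $\|\tilde\xi_2\|\le0.31\beta$ and $\|\varrho_2\|\le0.059\beta$, it follows that $b_3\le0.28\beta$.

For $n=3$, we have $\alpha_1\le2.6\beta$ and $\alpha_2\le14.7\beta$. The angle sum is at most $34.5\beta<0.6$, and (3.5) gives $\|M_3\|\le a+6.6\beta$. We may take $y=0.37$. Since $\|\tilde\xi_3\|\le0.341\beta$ and $\|\varrho_3\|\le0.016\beta$, it follows that $b_4\le0.288\beta$.

For $4\le n<m$, we have $\beta\le u_{n-1}/2\le0.00211$, and $\alpha_i\le0.6\beta/u_i$ for $1\le i<n$. Therefore
$$\sum_{i=2}^{n-1}\sin\theta_i\le\frac{0.79\beta}{u_{n-1}}\le0.395,\qquad 1.68\beta+\sum_{i<n}\|d_i\|\le(1.68+0.29n)\beta\le\frac{0.012\beta}{u_{n-1}} .$$
The full angle sum is less than $0.6$. Thus (3.5) gives the stated bound, and $\|M_n\|\le0.36$. Write $\bar b=0.288\beta(0.9)^{n-4}$. Then $\|\tilde\xi_n\|\le1.085\bar b$, and (3.3) gives $\|\varrho_n\|\le0.008\bar b$. With $y=0.39$,
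$$b_{n+1}\le0.8\|\tilde\xi_n\|+2.7\|\varrho_n\|\le0.9\bar b .$$
This completes the proof of Claim 5.

If $\beta=0$, then $x_n=z_n$ for all $n$, and the convergence is superlinear because $u_{n+1}/u_n\to0$.

Suppose $\beta>0$. The second inequality in (2.2) and Claim 5 give $\psi(M_{m-2})\le0.015$. Indeed, $\|M_{m-2}\|-a$ is at most $0.027$ if $m=4$, at most $0.014$ if $m=5$, and at most $0.11u_{m-4}$ if $m\ge6$. The first inequality in (2.2) and Lemma 1.4 then give
$$\psi(M_{m-1})\le0.015+(0.25+0.00432)^2<0.08 .$$
The exponential in condition (a) is therefore at most $1.67e^{0.09(m-4)}$.

Modify the path by setting $z_j=x^*$ for $j\ge m$, and choose $\rho=0.895$ and $b=0.0082$. Condition (c) holds. Recall that $u_{m-1}<2\beta$.

If $m=4$, then $u_4\le0.076\beta$, so $E_4\le0.364\beta$. Take $\Lambda=0.61\beta$. Then
$$\Sigma\le\tfrac{15}{11}(0.22^2+0.28^2+0.364^2)\epsilon+4.03\Lambda^2<1.86\epsilon .$$
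If $m\ge5$, then $u_m\le2\beta u_{m-2}$, so $E_m\le0.3\beta(0.9)^{m-4}$. Since $0.9e^{0.09}<1$, we may take $\Lambda=0.51\beta$. Then
$$\Sigma\le\tfrac{15}{11}\Big(0.22^2+0.28^2+\frac{0.3^2}{1-0.9^2}\Big)\epsilon+4.03\Lambda^2<1.87\epsilon .$$
In both situations (a), (b) and (d) hold, and Proposition 2.2 applies.

It remains to collect the error bounds. In Cases 1 and 2, we have $E_0\le1/2$, $E_1\le1/8$, $E_2\le1/8+b_2$, and $E_n\le0.046(0.935)^{n-3}$ for $n\ge3$. In Case 3, Claim 5 bounds the errors up to index $m$. Afterwards, $E_n\le0.31u_{m-2}(0.895)^{n-m}$. In every case $E_n\le\frac34(0.94)^n$. Undoing the normalization completes the proof. $\square$

The question is raised in [4] whether Smale's point estimates [11, Chapter 8] extend to Broyden's method. The usual passage from a Kantorovich theorem to a point estimate gives the following answer. Its constant is not claimed to be optimal.

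**Corollary 3.2.** *Let $A_0=F'(x_0)$ be invertible and $r=2\|A_0^{-1}F(x_0)\|>0$. Suppose $F$ is represented by its Taylor series at $x_0$ in a neighbourhood of $\overline{B_r(x_0)}$. Put*
$$\gamma_0=\sup_{k\ge2}\|A_0^{-1}F^{(k)}(x_0)/k!\|^{1/(k-1)} .$$
*If $\gamma_0\|A_0^{-1}F(x_0)\|\le0.097$, then the conclusions of Theorem 3.1 hold.*

**Proof.** On the ball, $\|A_0^{-1}F''\|\le2\gamma_0/(1-\gamma_0r)^3\le3/(4r)$. $\square$

## 4. Optimality

We say that the method **breaks down** if it produces a singular $A_n$ while $F(x_n)\ne0$. For a linear problem, $F(x_n)\neq0$ is automatic at the first singular matrix, and the same is true in general, because $A_n\ne A_{n-1}$ there.

**Theorem 4.1.** *Let $0\le\delta\le1/2$ and*
$$h>\frac{(1-2\delta)(3-2\delta)}8 .$$
*There exist a dimension $N$ and a $C^\infty$ function $F:\mathbb R^N\to\mathbb R^N$ such that $F'$ is 1-Lipschitz, $\|F(0)\|\le h$, $\|I-F'(0)\|\le\delta$, and Broyden's method with $x_0=0$ and $A_0=I$ breaks down.*

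For $\delta=0$, this shows that the number $3/4$ in Theorem 3.1 cannot be increased. In the notation of Theorem 2.3, it gives a breakdown whenever $\delta+t>1/2$. We begin with a linear example.

**Lemma 4.2.** *For every $\tau\in(1/2,3/5)$, there exist a square matrix $K$ with $\|K\|\le\tau$ and a unit vector $\mathbf e_0$ such that Broyden's method for $(I-K)y-\mathbf e_0=0$, started from $y=0$ and $B_0=I$, breaks down.*

**Proof.** Fix $\tau_1\in(1/2,\tau)$. Let $c<1$ be close to $1$, and put $s=\sqrt{1-c^2}$. Let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$, and define
$$w_0=\mathbf e_0,\qquad w_j=cw_{j-1}+s\mathbf e_j .$$
The vectors $v_j=\Pi_{0,j}w_j$ are $v_0=\mathbf e_0$ and $v_j=s\mathbf e_j$ for $j\ge1$. Set $\mu_1=2$ and $\mu_j=\mu=(1/\tau_1-c)/(1-c)$ for $j\ge2$. Define $K$ by
$$K(cw_{j-1}+\mu_jv_{j-1})=w_j\quad(1\le j\le n),\qquad K\mathbf e_n=0. \tag{4.1}$$

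We first show that $\|K\|\le\tau_1$. Given $t_1,\dots,t_n$, put $t_{n+1}=0$, and combine the equations (4.1) with coefficients $t_j-ct_{j+1}$. This shows that $K$ maps
$$x=\big((c+2)t_1-2ct_2\big)\mathbf e_0+s\sum_{j=2}^n\big((c+\mu)t_j-c\mu t_{j+1}\big)\mathbf e_{j-1}$$
to
$$Kx=ct_1\mathbf e_0+s\sum_{j=1}^nt_j\mathbf e_j .$$
Every vector orthogonal to $\mathbf e_n$ has the form of $x$.

Apply the inequality $(Pt-Qt')^2\ge(P-Q)(Pt^2-Qt'^2)$ with $P=c+\mu$ and $Q=c\mu$. Since $P-Q=1/\tau_1$, summation gives
$$\tau_1^2\|x\|^2-\|Kx\|^2\ge\tau_1^2\big((c+2)t_1-2ct_2\big)^2+c(1+c)(1-c\tau_1)t_2^2-t_1^2 .$$
At $c=1$ this quadratic form is positive definite, because $\tau_1^{-2}+2/(1-\tau_1)<9$. Fix $c$ so close to $1$ that the form remains positive definite and $\tau_1(1+c)>1$. Then $\|K\|\le\tau_1$ for every $n\ge2$.

If the first $j$ steps have directions $w_0,\dots,w_{j-1}$, then
$$B_j=I-K(I-\Pi_{0,j}),\qquad g_j=-\|s_{j-1}\|Kv_{j-1}\ne0 .$$
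By (4.1), $B_jw_j=\mu_jKv_{j-1}$. Thus either $B_j$ is singular, which proves the lemma, or the next step has direction $w_j$. We may assume that the latter holds for all $j\le n$.

Put $\mathbf 1=\mathbf e_1+\dots+\mathbf e_{n-1}$, and let $O(1)$ denote a vector bounded independently of $n$. Taking $t_1=\dots=t_n=1$ above gives $K\mathbf 1=\tau_1\mathbf 1+O(1)$. Also,
$$(I-\Pi_{0,n})\mathbf 1=\sum_{j<n}v_jw_j^T\mathbf 1=(1+c)\sum_{j=1}^{n-1}(1-c^j)\mathbf e_j=(1+c)\mathbf 1+O(1).$$
With $J=I-K$, it follows that
$$J^{-1}B_n\mathbf 1=\frac{1-\tau_1(1+c)}{1-\tau_1}\,\mathbf 1+O(1).$$
Fix $n$ so large that $\mathbf 1^TJ^{-1}B_n\mathbf 1<0$. Since $\mathbf e_n^TJ^{-1}B_n\mathbf e_n=1$, the quadratic form $w^TB_n^{-1}Jw$ takes both signs.

For a unit vector $w$ and a small $\varepsilon>0$, replace $K$ by $K_w=K+\varepsilon B_nw\mathbf e_n^T$. Then $\|K_w\|\le\tau$. The iterates up to index $n+1$ and the matrices up to index $n$ are unchanged. The next matrix,
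$$B_{n+1}=B_n(I-s\varepsilon\,ww_n^T),$$
is invertible, and $s_{n+1}$ is a positive multiple of $w$. Consequently,
$$\frac{\det B_{n+2}}{\det B_{n+1}}=w^TB_{n+1}^{-1}(I-K_w)w .$$
For small $\varepsilon$, this continuous function of $w$ takes both signs on the unit sphere. It therefore vanishes for some $w$, and $K_w$ is the required matrix. $\square$

**Proof of Theorem 4.1.** Choose $\tau\in(1/2,3/5)$ such that
$$h_1:=\tfrac12\big((1-\delta)^2-(1-\tau)^2\big)<h .$$
Take $K$ and $\mathbf e_0$ from Lemma 4.2. Add one coordinate, and put $t=\tau-\delta$ and $\bar x=(t,0)$. Write $e=x-\bar x=(\xi,y)$, and define
$$Je=\big((1-\tau)\xi,\ (I-K)y\big),\qquad \mathcal Q(e)=\big(\tfrac12(\xi^2-\|y\|^2),\ \tau^{-1}\xi Ky\big).$$
The bilinear map $\mathcal Q''$ has norm at most $1$, because
$$(\xi\xi'-y^Ty')^2+\|\xi y'+\xi'y\|^2\le(\xi^2+\|y\|^2)(\xi'^2+\|y'\|^2).$$

Let $\vartheta_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$, and convex where $\vartheta_0\le1/2$. For a small $\varepsilon>0$, put
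$$\vartheta(s)=\vartheta_0\big(1+\varepsilon\log(2s/t)\big),\qquad F_1(x)=Je-\vartheta(\|e\|)\mathcal Q(e).$$
Then $F_1$ is smooth, it equals $Je$ near $\bar x$, and $F_1'$ has Lipschitz constant $1+O(\varepsilon)$. Moreover, $F_1(0)=(-h_1,0)$ and $\|I-F_1'(0)\|\le\delta$.

On the axis $y=0$, Broyden's method is the secant method, with initial slope $1$, for
$$\phi(\xi)=(1-\tau)\xi-\tfrac12\vartheta(|\xi|)\xi^2,\qquad -t\le\xi\le0 .$$
For small $\varepsilon$,
$$(s^2\vartheta)''=2\vartheta_0+3\varepsilon\vartheta_0'+\varepsilon^2\vartheta_0''\ge0 .$$
Thus $\phi$ is concave, and $1-\tau\le\phi'\le1$. The secant iterates increase to $0$ without overshooting it. Since $\phi$ is linear near $0$, they reach $0$ in finitely many steps. Let $m$ be the first index with $x_m=\bar x$.

Take a smooth compactly supported function $\vartheta_1$ that equals $1$ near $\bar x$ and vanishes near $x_0,\dots,x_{m-1}$. For a small $\zeta>0$, define
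$$F(x)=F_1(x)-\zeta\vartheta_1(x)(0,\mathbf e_0).$$
The iterates $x_0,\dots,x_m$ are unchanged. Now $F(x_m)=(0,-\zeta\mathbf e_0)$, and
$$A_m=\begin{pmatrix}A_{11}&0\\ *&I\end{pmatrix},\qquad A_{11}>0 .$$
As long as the iterates remain near $\bar x$, the subsequent steps have first coordinate zero, and they reproduce the iteration of Lemma 4.2 scaled by $\zeta$. For small $\zeta$, they remain near $\bar x$ until the breakdown occurs.

Finally, choose $\varepsilon$ and then $\zeta$ so small that $F'$ is $L$-Lipschitz with $L=h/h_1>1$. The function $LF(x/L)$ has all the required properties. $\square$

## 5. Conclusion

With the exact initial Jacobian, unit steps and Euclidean norms, the best Kantorovich constant for Broyden's method that holds in all dimensions is $3/8$. The endpoint is included, and existence of a root and superlinear convergence follow from the hypotheses. For an inexact initial Jacobian and small $h$, the corresponding threshold on $\delta$ is $1/2$, with the endpoint excluded.

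Several questions remain. For $0<\delta<1/2$ there is a gap between Theorems 2.3 and 4.1, and we do not know whether $h\le(1-2\delta)(3-2\delta)/8$ always suffices. The dimension of our counterexamples grows as $h$ decreases to $3/8$, and the best constant for a fixed $N\ge2$ is not determined here. We have also not treated the BFGS theorem of [4]. It would be interesting to find its optimal constant, since breakdown through a singular matrix cannot occur there while the iterates stay in a region of strict convexity.
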